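# How much slower is the synthesis formulation of 1D TV regularized problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

One-dimensional Total Variation (TV) regression can be solved by proximal gradient descent in an *analysis* or a *synthesis* formulation. For a design $A\in\mathbb R^{m\times k}$, the two step sizes differ by the factor $\|AL\|_2^2/\|A\|_2^2$, where $L$ is the discrete integration operator. For Gaussian $A$, Cherkaoui, Sulam and Moreau bounded the expectation of this ratio from below by $(2k+1)/(4\pi^2)+o(1)$ and conjectured that it equals $(2k+1)^2/(16\pi^2)+o(1)$. We show that, for every rotation-invariant design, the expectation is governed by the stable rank of $A$. For Gaussian designs we obtain its exact asymptotics, uniformly in $m$. Its order is $k\min(m,k)$. The conjectured leading term is correct exactly when $m/k\to1/9$, and the conjecture as stated fails for every choice of $m=m_k$. We then prove that the ratio bounds actual iteration counts from below. On Gaussian designs with $m\gtrsim k$, recovering a piecewise constant signal from a zero initialization takes $O(\log k)$ analysis iterations, against $\Theta(k^2)$ synthesis iterations, or $\Theta(k)$ with acceleration.

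## 1 Introduction

TV regularization (Rudin et al., 1992) is a standard way to estimate piecewise constant signals from indirect measurements. In one dimension, Proximal Gradient Descent (PGD) applies to it in two ways. The analysis formulation works on the signal and computes the proximal operator of the TV norm with a direct algorithm (Condat, 2013). The synthesis formulation works on the increments of the signal. It is a Lasso, which can be solved with ISTA or its accelerated version FISTA (Beck and Teboulle, 2009).

Cherkaoui et al. (2020) compared the two formulations to decide which one to unroll into a neural network. Their theoretical argument is a lower bound, linear in the dimension $k$, on the expected ratio of the two Lipschitz constants for a Gaussian design (their Proposition 2.1). They also conjectured a quadratic formula (their Conjecture 2.2). We know of no later work that settles this conjecture.

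General random matrix tools give part of the answer. The Chevet–Gordon inequality $\mathbb E\|AL\|_2\le\sqrt m\|L\|_2+\|L\|_F$ (Gordon, 1985), with Gaussian concentration, is enough to find the order of the ratio, and its leading term when $m\to\infty$. It is too coarse for bounded $m$, or for the accuracy that the conjecture asserts. We use instead the second-order expansion of a sample eigenvalue. This idea goes back to Lawley (1956), and dimension-free perturbation expansions were developed by Koltchinskii and Lounici (2016) and Wahl (2019).

A ratio of Lipschitz constants only compares two upper bounds, so it does not by itself show that one algorithm is slower. Lower bounds for proximal methods on spaces of measures were obtained by Chizat (2022). His upper bounds, following Jacobs et al. (2019), compare the iterates with a smoothed solution, and we borrow this device. In the other direction, restricted strong convexity gives linear convergence up to the statistical error (Agarwal et al., 2012). Xu and Fan (2019) proved a result of this type for gradient-sparse signals with a different algorithm.

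This paper determines the expected ratio and settles the conjecture. It then turns the ratio into a separation between iteration counts. Section 2 states the results on the ratio and Section 3 those on the algorithms. All proofs are in the appendices.

**Notations.** Throughout, $k\ge2$. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\lambda_1(\cdot)$ is the largest eigenvalue. We set $(Du)_i=u_{i+1}-u_i$ for $i<k$, $(Lz)_i=\sum_{j\le i}z_j$, $\widetilde D=L^{-1}$ and $R=\mathrm{diag}(0,1,\dots,1)$. Note that $\|\widetilde D\|_2\le2$. A *Gaussian* matrix has i.i.d. $\mathcal N(0,1)$ entries. For a nonzero $A\in\mathbb R^{m\times k}$, we write
$$
r(A)=\frac{\|AL\|_2^2}{\|A\|_2^2},\qquad \mathrm{sr}(A)=\frac{\|A\|_F^2}{\|A\|_2^2},\qquad a=\sqrt m+\sqrt k .
$$
The positive constants $c,C$ may change from line to line. They are absolute unless stated otherwise.

## 2 Conditioning of TV-regularized problems

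Given $x\in\mathbb R^m$ and $\lambda>0$, the analysis and synthesis objectives are
$$
P(u)=\tfrac12\|x-Au\|_2^2+\lambda\|Du\|_1,\qquad S(z)=P(Lz)=\tfrac12\|x-ALz\|_2^2+\lambda\|Rz\|_1 .
$$
PGD uses the step $1/\rho$ on $P$ and $1/\widetilde\rho$ on $S$, where $\rho=\|A\|_2^2$ and $\widetilde\rho=\|AL\|_2^2$. Thus $\widetilde\rho/\rho=r(A)$. For Gaussian $A$, the bound and the conjecture of Cherkaoui et al. (2020) are respectively
$$
\mathbb E\,r(A)\ge\frac{2k+1}{4\pi^2}+o(1)\qquad\text{and}\qquad \mathbb E\,r(A)=\Gamma_k+o(1),\quad \Gamma_k=\frac{(2k+1)^2}{16\pi^2}. \tag{1}
$$
Neither statement specifies $m$.

### 2.1 Rotation-invariant designs

Our first result reduces the ratio to the stable rank $\mathrm{sr}(A)$. Its correction term involves
$$
q(A)=\frac{\|A^\top A\|_F^2}{\|A\|_2^2\|A\|_F^2}-\frac{\mathrm{sr}(A)}k\in\Big[0,1-\frac1k\Big].
$$

**Proposition 2.1** (Stable rank formula). *Let $A\in\mathbb R^{m\times k}$ be an almost surely nonzero random matrix such that $AO$ has the law of $A$ for every orthogonal $O$. Then*
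$$
\mathbb E\,r(A)=\frac{\|L\|_2^2}{k}\big(\mathbb E\,\mathrm{sr}(A)+\Delta\big)\qquad\text{with}\qquad 0\le\Delta\le\frac74 .
$$
*Moreover, $|\Delta-\frac14\mathbb E\,q(A)|\le C\,\mathbb E[\mathrm{sr}(A)^{-1/2}]$.*

The proof is in Appendix A.2. It rests on the fact that the first singular value of $L$ carries more than four fifths of $\|L\|_F^2$, so the others act as a perturbation. Since $\|L\|_2^2\ge(2k+1)^2/\pi^2$, even the trivial inequality $\mathrm{sr}(A)\ge1$ improves the bound in (1) by a factor $8$. The gain grows in proportion to the stable rank.

### 2.2 Gaussian designs

Let $g_1,g_2,\dots$ be independent $\mathcal N(0,I_m)$ vectors and define
$$
\kappa_m=\mathbb E\,\lambda_1\Big(\sum_{j\ge1}\frac{g_jg_j^\top}{(2j-1)^2}\Big).
$$
Let $-\zeta=-1.2065\ldots$ be the mean of the real Tracy–Widom law (see Bornemann, 2010).

**Proposition 2.2** (Expectation of the ratio). *Let $A\in\mathbb R^{m\times k}$ be Gaussian.*

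*(i) For all $m$ and $k$, $\ \mathbb E\,r(A)\ge\dfrac{(2k+1)^2}{\pi^2}\dfrac{m}{a^2+1}$.*

*(ii) As $k\to\infty$, uniformly in $m\ge1$,*
$$
\mathbb E\,r(A)=\frac{(2k+1)^2}{\pi^2}\,\frac{\kappa_m}{(\sqrt m+\sqrt k)^2}\,\big(1+O(k^{-1/2})\big).
$$
*Here $\kappa_1=\pi^2/8$, $\ m\le\kappa_m\le m+\frac74$, and $\kappa_m=m+\frac14+O(m^{-1/2})$.*

*(iii) If $m/k\to\gamma\in(0,\infty)$, then*
$$
\mathbb E\,r(A)=\frac{(2k+1)^2}{\pi^2}\,\frac m{a^2}\Big(1+\frac{\zeta+o(1)}{a^{2/3}(mk)^{1/6}}\Big).
$$

The proof is in Appendix A.3. The expected ratio therefore has order $k\min(m,k)$, and is quadratic exactly when $m\gtrsim k$. For square designs it is asymptotic to $4\Gamma_k$. The uniform error in (ii) cannot be improved: for $m=1$ we have $\mathbb E\,r(A)=\|L\|_F^2/k=(k+1)/2$, and the relative error is asymptotic to $2/\sqrt k$.

One might still hope that the conjecture holds for a well chosen number of rows. It does not, even with $o(k)$ in place of $o(1)$.

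**Proposition 2.3** (Resolution of the conjecture). *Let $(m_k)$ be any sequence of positive integers and let $A_k\in\mathbb R^{m_k\times k}$ be Gaussian.*

*(i) $\mathbb E\,r(A_k)/\Gamma_k\to1$ if and only if $m_k/k\to1/9$.*

*(ii) $|\mathbb E\,r(A_k)-\Gamma_k|>k/16$ for infinitely many $k$.*

*(iii) For some sequence $(m_k)$, $\ \mathbb E\,r(A_k)-\Gamma_k=O(k)$.*

The proof is in Appendix A.4. To match $\Gamma_k$, the Tracy–Widom term forces $m_k$ to drift below $k/9$. As $m_k$ is an integer, it must then sometimes fail to increase while $k$ increases by $9$. This creates an error of order $k$.

### 2.3 Designs with independent entries

The leading term does not depend on Gaussianity.

**Proposition 2.4** (Universality). *Let the entries of $A$ be i.i.d. with a fixed law of mean $0$ and variance $1$. If $m\to\infty$, with $k=k(m)$ arbitrary, then*
$$
\frac{k\,r(A)}{\|L\|_2^2\,\mathrm{sr}(A)}\to1\quad\text{in probability}.
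$$
*If the fourth moment is finite and $m/k\to\gamma\in(0,\infty)$, then, with the convention $r(0)=0$,*
$$
\frac{\mathbb E\,r(A)}{k^2}\to\frac{4\gamma}{\pi^2(1+\sqrt\gamma)^2}.
$$

The proof is in Appendix A.5.

## 3 From conditioning to iteration counts

We now consider observations of the form
$$
x=Au^\circ+\xi,\qquad z^\circ=\widetilde Du^\circ,\qquad \|z^\circ\|_2\ge1,\qquad\|z^\circ\|_1\le V. \tag{2}
$$
This covers every signal with $|u_1^\circ|+\|Du^\circ\|_1\le V$ that has a jump of size at least $1$.

We run three algorithms from $0$, with the steps of Section 2: PGD on $P$, ISTA on $S$ and FISTA on $S$. For the last two, set $u^{(t)}=Lz^{(t)}$. Let $T_{\rm ana}$, $T_{\rm ISTA}$ and $T_{\rm FISTA}$ be the first times at which $\|u^{(t)}-u^\circ\|_2\le1/4$. At this accuracy, every increment is known to within $1/2$.

### 3.1 A lower bound for every design

**Proposition 3.1** (The ratio bounds the number of iterations). *Let $A\ne0$ be any matrix. Assume (2), $k\ge65V^2$, $\|\xi\|_2^2\le\rho$ and $\lambda\le\rho$. Then*
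$$
T_{\rm ISTA}\ge\frac{r(A)}{700\,V^4}\qquad\text{and}\qquad T_{\rm FISTA}\ge\sqrt{\frac{r(A)}{700\,V^4}} .
$$

The proof is in Appendix B.1. The bound holds for every signal satisfying (2), not just for a worst case. Before these times, the iterates stay close to a blurred version of $z^\circ$ and contain no jump of size $1/2$.

### 3.2 Separation for Gaussian designs

**Proposition 3.2** (Iteration counts). *Fix $\gamma>0$, $V\ge1$ and $0<\varepsilon\le2^{-12}/(V+1)$. There are constants $c,C,k_0$, depending only on these parameters, with the following property. Let $A$ be Gaussian with $k\ge k_0$ and $m\ge\gamma k$, and let $\lambda=\varepsilon m$. With probability at least $1-Ce^{-cm}$, simultaneously for all data (2) with $\|\xi\|_2^2\le\varepsilon m$,*
$$
T_{\rm ana}\le C\log k,\qquad ck\le T_{\rm FISTA}\le Ck,\qquad ck^2\le T_{\rm ISTA}\le Ck^2 .
$$

The proof is in Appendix B.2. The statement allows $m<k$, where $P$ is not strongly convex, and noise of small constant variance per measurement. In this regime, plain PGD in the analysis formulation needs exponentially fewer iterations than accelerated PGD in the synthesis formulation.

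## 4 Conclusion

For rotation-invariant designs, the expected ratio of the synthesis and analysis Lipschitz constants is $\frac{4k}{\pi^2}(\mathbb E\,\mathrm{sr}(A)+O(1))$. For Gaussian designs, we replaced the linear lower bound of Cherkaoui et al. (2020) by exact asymptotics and corrected their conjecture. We also showed that the ratio is paid in actual iterations.

The results of Section 3 concern the standard steps, zero initialization and the stated range of $\lambda$. They do not cover the initialization $A^\dagger x$ or networks with learned weights.

## A Proofs for Section 2

### A.1 Perturbing the spectrum of $L$

Write the singular value decomposition $L=W\Sigma Z^\top$. The singular values are (Cherkaoui et al., 2020, Appendix F.2, after reindexing)
$$
\sigma_j=\frac1{2\sin((2j-1)\alpha)},\qquad\alpha=\frac\pi{4k+2},\qquad j=1,\dots,k.
$$
Hence $0\le\sigma_1^2-(2k+1)^2/\pi^2\le C$.

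Let $\theta_j=\sigma_j^2/\sigma_1^2$ for $j\le k$ and $\theta_j=0$ for $j>k$. Set $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_k)$ and $\bar\theta_j=(2j-1)^{-2}$. Since $\|L\|_F^2=k(k+1)/2\le(2k+1)^2/8$,
$$
\sum_j\theta_j\le\frac{\pi^2}8=\sum_j\bar\theta_j<\frac54 .
$$
In particular, $\theta_j\le1/4$ for $j\ge2$, and $\sum_j\theta_j^2\le17/16$. The inequality $\sin(n\alpha)\le n\sin\alpha$ gives $\theta_j\ge\bar\theta_j$ for $j\le k$. Therefore
$$
\sum_j|\theta_j-\bar\theta_j|\le2\sum_{j>k}\bar\theta_j\le\frac1{2k},\qquad \sum_{j\ge2}\frac{\theta_j}{1-\theta_j}=\sum_{j\ge2}\frac1{4j(j-1)}+O(k^{-1})=\frac14+O(k^{-1}). \tag{3}
$$

The next lemma is a global form of the classical second-order perturbation formula.

**Lemma A.1.** *Let $H$ be symmetric, $h=\|H\|_F$ and $\Lambda=\lambda_1(\Theta+H)$. Then*
$$
0\le\Lambda-1-H_{11}\le\tfrac23h^2\qquad\text{and}\qquad\Big|\Lambda-1-H_{11}-\sum_{j\ge2}\frac{H_{1j}^2}{1-\theta_j}\Big|\le6h^3 .
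$$

*Proof.* Testing with the basis vector $e_1$ gives $\Lambda\ge1+H_{11}$. For a unit vector $y$, let $s=(1-y_1^2)^{1/2}$. Then $y^\top\Theta y\le1-\frac34s^2$ and $\|yy^\top-e_1e_1^\top\|_F=\sqrt2s$. Thus
$$
y^\top(\Theta+H)y\le1+H_{11}+\sqrt2sh-\tfrac34s^2\le1+H_{11}+\tfrac23h^2 .
$$

The sum in the second claim also lies in $[0,\frac23h^2]$, which proves that claim for $h\ge1/8$.

Suppose $h<1/8$. Let $\Theta',H'$ be the blocks indexed by $\{2,\dots,k\}$ and let $f=(H_{1j})_{j\ge2}$. As $|\Lambda-1|\le h$, the matrix $M=\Lambda I-\Theta'-H'$ satisfies $M\succeq\frac12I$. Since $\Lambda I-\Theta-H$ is singular, the Schur complement of $M$ vanishes:
$$
\Lambda=1+H_{11}+f^\top M^{-1}f.
$$
We conclude with $\|f\|_2\le h$ and $\|M^{-1}-(I-\Theta')^{-1}\|_2\le2\cdot2h\cdot\frac43$. ∎

### A.2 Proof for Proposition 2.1

The matrix $A$ has the law of $AO$, where $O$ is an independent Haar orthogonal matrix. We condition on $A$ and abbreviate $\mathrm{sr}=\mathrm{sr}(A)$ and $q=q(A)$. Define
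$$
B=\frac{kA^\top A}{\|A\|_F^2}-I,\qquad N=(OW)^\top B\,(OW),\qquad H=\Theta^{1/2}N\Theta^{1/2}.
$$
Then $\operatorname{tr}B=0$, $\|B\|_F^2=k^2q/\mathrm{sr}$, and
$$
r(AO)=\frac{\sigma_1^2}k\,\mathrm{sr}\cdot\lambda_1(\Theta+H). \tag{4}
$$

We first compute the moments of $N$. For $g\sim\mathcal N(0,I_k)$, the variable $g^\top Bg$ has mean $0$, variance $2\|B\|_F^2$ and fourth moment at most $60\|B\|_F^4$. The norm and the direction of $g$ are independent, so
$$
\mathbb EN_{ii}=0,\qquad\mathbb EN_{ii}^2=\frac{2\|B\|_F^2}{k(k+2)},\qquad\mathbb EN_{ii}^4\le\frac{60}{\mathrm{sr}^2}.
$$
Let $o_i$ be the columns of $OW$. For $i\ne j$, the vectors $o_\pm=(o_i\pm o_j)/\sqrt2$ are uniform on the sphere, and $2N_{ij}=o_+^\top Bo_+-o_-^\top Bo_-$. Hence $\mathbb EN_{ij}^4\le60/\mathrm{sr}^2$ as well.

The off-diagonal entries have a common second moment $\nu$. The identity $\|N\|_F=\|B\|_F$ and the bound $q\le1-1/k$ give
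$$
\nu=\frac{\|B\|_F^2}{(k-1)(k+2)}=\frac{k^2}{(k-1)(k+2)}\,\frac q{\mathrm{sr}}\le\frac1{\mathrm{sr}},\qquad\mathbb EN_{ii}^2\le2\nu .
$$

Now $h^2=\sum_{i,j}\theta_i\theta_jN_{ij}^2$, so
$$
\mathbb Eh^2\le\nu\Big[\Big(\sum_j\theta_j\Big)^2+\sum_j\theta_j^2\Big]\le\frac{21}{8\,\mathrm{sr}}.
$$
Minkowski's inequality gives $\|h^2\|_{L^2}\le C/\mathrm{sr}$, and thus $\mathbb Eh^3\le C\,\mathrm{sr}^{-3/2}$.

Set $\Delta(A)=\mathrm{sr}\cdot(\mathbb E\lambda_1(\Theta+H)-1)$. The first part of Lemma A.1 gives $0\le\Delta(A)\le\frac23\cdot\frac{21}8=\frac74$. The second part, with (3) and $\mathrm{sr}\le k$, gives
$$
\Delta(A)=\mathrm{sr}\cdot\nu\big(\tfrac14+O(k^{-1})\big)+O(\mathrm{sr}^{-1/2})=\tfrac14q+O(\mathrm{sr}^{-1/2}).
$$
Averaging (4) over $O$ and then over $A$ concludes the proof. ∎

### A.3 Proof for Proposition 2.2

Let $Y=\|A\|_2^2$, $F=\|A\|_F^2$ and $\mu=\mu(m,k)=\mathbb EY$. We use three known facts on Gaussian matrices.

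- **(G1)** (See Davidson and Szarek, 2001.) We have $\mathbb E\|A\|_2\le a$, $\operatorname{Var}\|A\|_2\le1$ and $\mathbb P(|\|A\|_2-\mathbb E\|A\|_2|>t)\le2e^{-t^2/2}$. For $s\le m$, the smallest singular value of an $m\times s$ Gaussian matrix is below $\sqrt m-\sqrt s-t$ with probability at most $e^{-t^2/2}$.
- **(G2)** (See Ledoux and Rider, 2010, Section 2.) Let $n=\min(m,k)$ and $n'=\max(m,k)$. Then $\|A\|_2$ has the law of the norm of an $n\times n$ bidiagonal matrix with diagonal $\chi_{n'},\dots,\chi_{n'-n+1}$ and subdiagonal $\chi_{n-1},\dots,\chi_1$, all independent.
- **(G3)** If $m/k\to\gamma\in(0,\infty)$ and $b=a^{4/3}(mk)^{-1/6}$, then $(Y-a^2)/b$ converges to the real Tracy–Widom law (Johnstone, 2001), with all its moments (Ledoux and Rider, 2010, Corollary 3 and the paragraph after it). In particular, $\mu=a^2-(\zeta+o(1))b$ and $\operatorname{Var}Y=O(k^{2/3})$.

**Part (i).** The variable $F$ is independent of $A/\|A\|_F$, hence of $\mathrm{sr}(A)$. By Jensen's inequality,
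$$
\mu=mk\,\mathbb E[1/\mathrm{sr}(A)]\ge mk/\mathbb E\,\mathrm{sr}(A).
$$
By (G1), $\mu\le a^2+1$. Proposition 2.1 now gives the claim.

**Part (ii).** Let $\ell=\lceil\sqrt n\rceil\le\min(n,2\sqrt n)$. Test the matrix of (G2) on both sides with the unit vector whose first $\ell$ coordinates equal $\ell^{-1/2}$. As $\mathbb E\chi_d\ge\sqrt{d-1}$,
$$
\mathbb E\|A\|_2\ge\sqrt{n'-\ell}+(1-1/\ell)\sqrt{n-\ell}\ge a-5 .
$$
With (G1), this gives
$$
\|Y-a^2\|_{L^4}\le Ca. \tag{5}
$$
Also, $Y$ is at least the squared norm of any row or column of $A$, so it dominates a $\chi^2_{n'}$ variable. Hence $\|1/Y\|_{L^4}\le C/a^2$ for $k\ge9$.

Let $g_1,\dots,g_k$ be the columns of the Gaussian matrix $AW$, and set
$$
X=\frac{\|AL\|_2^2}{\sigma_1^2}=\lambda_1\Big(\sum_j\theta_jg_jg_j^\top\Big).
$$
Bounding $X$ by the trace gives $\|X\|_{L^2}\le Cm$, and (3) gives $|\mathbb EX-\kappa_m|\le m/(2k)$. By Hölder's inequality,
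$$
\Big|\mathbb E\frac XY-\frac{\mathbb EX}{a^2}\Big|\le\frac{\|X\|_{L^2}\,\|Y-a^2\|_{L^4}\,\|1/Y\|_{L^4}}{a^2}\le\frac{Cm}{a^3}.
$$
Since $r(A)=\sigma_1^2X/Y$, $\kappa_m\ge\mathbb E\|g_1\|_2^2=m$ and $a\ge\sqrt k$, the uniform formula follows.

The value $\kappa_1=\sum_j\bar\theta_j=\pi^2/8$ is immediate. Next, fix $m$ and let $k\to\infty$. The formula just proved gives $k\,\mathbb E\,r(A)/\sigma_1^2\to\kappa_m$. Moreover $AA^\top/k\to I_m$ in probability, so the bounded variables $\mathrm{sr}(A)$ and $q(A)$ tend to $m$ and $1$. Passing to the limit in Proposition 2.1 gives the remaining estimates on $\kappa_m$.

**Part (iii).** Take expectations in the identity
$$
\frac FY=\frac F\mu-\frac{F(Y-\mu)}{\mu^2}+\frac FY\,\frac{(Y-\mu)^2}{\mu^2}.
$$
By (G3) and $\operatorname{Var}F=2mk$, we have $|\operatorname{Cov}(F,Y)|=O(k^{4/3})$. Since $F/Y\le k$ and $\mu$ has order $k$,
$$
\mathbb E\,\mathrm{sr}(A)=\frac{mk}\mu+O(k^{-1/3}).
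$$
The first two moments of the Marchenko–Pastur law give $F/(mk)\to1$ and $\|A^\top A\|_F^2/(mk(m+k))\to1$ in probability. Also $Y/\mu\to1$ in probability. Hence $q(A)-k/\mu\to0$ and $\mathrm{sr}(A)^{-1/2}\to0$ in probability, and in mean because these variables are bounded.

Proposition 2.1 therefore gives $\Delta=k/(4\mu)+o(1)$, that is,
$$
\mathbb E\,r(A)=\sigma_1^2\,\frac{m+\frac14}{\mu(m,k)}+o(k). \tag{6}
$$
Substituting the expansion of $\mu$ from (G3) proves (iii). ∎

### A.4 Proof for Proposition 2.3

**Part (i).** By Proposition 2.2(ii), $\mathbb E\,r(A_k)/\Gamma_k=16(1+\sqrt{k/m_k})^{-2}+o(1)$. This tends to $1$ if and only if $k/m_k\to9$.

For the other two parts, we use the inequalities
$$
\mu(m,k+1)\ge\mu(m,k)+1,\qquad\frac{\mu(m',k)}{m'}\ge\frac{\mu(m,k)}m\quad\text{for }m'\le m. \tag{7}
$$
For the first, append an independent Gaussian column $g$ and test $AA^\top+gg^\top$ on a top eigenvector of $AA^\top$. For the second, note that $A^\top A/m$ is the average of $A_I^\top A_I/m'$ over all sets $I$ of $m'$ rows, and that $\lambda_1$ is convex.

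Set $d_k=\mu(m_k,k)-16m_k-4$. If $m_k/k\to1/9$, then $\mu(m_k,k)/k\to16/9$. Since $\Gamma_k=\sigma_1^2/16+O(1)$, equation (6) then gives
$$
\mathbb E\,r(A_k)-\Gamma_k=-\frac{\sigma_1^2\,d_k}{16\,\mu(m_k,k)}+o(k)=-\Big(\frac9{64\pi^2}+o(1)\Big)k\,d_k+o(k). \tag{8}
$$

**Part (ii).** Suppose that $|\mathbb E\,r(A_k)-\Gamma_k|\le k/16$ for all large $k$. By (i), $m_k/k\to1/9$, and (8) yields
$$
\limsup_k|d_k|\le\frac{4\pi^2}9<\frac92. \tag{9}
$$
Since $\zeta>0$, (G3) gives $a^2-\mu(m_k,k)\to+\infty$. As $d_k$ is bounded,
$$
(k-9m_k)\,\frac{\sqrt k+5\sqrt{m_k}}{\sqrt k+3\sqrt{m_k}}=a^2-16m_k\to+\infty .
$$
Thus $k-9m_k\to+\infty$. It follows that $m_{k+9}\le m_k$ for infinitely many $k$. Otherwise, $k-9m_k$ would eventually be nonincreasing along each residue class modulo $9$.

For such a $k$, write $m=m_k$ and $m'=m_{k+9}$. By (7),
$$
\mu(m',k+9)\ge\frac{m'}m\,\mu(m,k)+9=16m'+\frac{m'}m(4+d_k)+9 .
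$$
Since $m'/m\to1$, we get $d_{k+9}\ge d_k+9-o(1)$ along an infinite sequence. This contradicts (9).

**Part (iii).** Fix a large $k$ and let $d(m)=\mu(m,k)-16m-4$. By (5), $\mu(m,k)=a^2+O(a)$. Hence $d(\lfloor k/10\rfloor)>0>d(\lfloor k/8\rfloor)$, and $\mu(m,k)/m\le18$ between these two values of $m$.

In this range, monotonicity in $m$ and (7) give $0\le\mu(m+1,k)-\mu(m,k)\le18$. So $|d(m+1)-d(m)|\le16$, and some $m_k$ in the range satisfies $|d_k|\le16$. This forces $a^2/m_k\to16$, that is, $m_k/k\to1/9$. We conclude with (8). ∎

### A.5 Proof for Proposition 2.4

We first show that $\|AL\|_2/(\sigma_1\sqrt m)\to1$ in probability.

Suppose that the entries are bounded. Let $N=W^\top(A^\top A/m-I)W$ and $H=\Theta^{1/2}N\Theta^{1/2}$. For a row $y$ of $A$ and a unit vector $w$, we have $\mathbb E\langle y,w\rangle^4\le\max(3,\mathbb EA_{11}^4)$. So each $N_{ij}$ is an average of $m$ i.i.d. centred variables of uniformly bounded variance. Hence $\mathbb E\|H\|_F^2=O(1/m)$ uniformly in $k$, and $\|AL\|_2^2/(\sigma_1^2m)=\lambda_1(\Theta+H)\to1$ in probability.

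In general, fix $\eta\in(0,1)$. By truncating and centring, write $A=A'+A''$, where both matrices have i.i.d. centred entries, those of $A'$ are bounded, and those of $A''$ have variance at most $\eta^2$. By the bounded case, $\|A'L\|_2/(\sigma_1\sqrt m)$ converges in probability to a number in $[1-\eta,1+\eta]$. Moreover,
$$
\mathbb E\|A''L\|_2^2\le\eta^2m\|L\|_F^2\le\tfrac54\eta^2m\sigma_1^2 .
$$
Applying Markov's inequality and letting $\eta\to0$ gives the convergence.

The first claim follows because $\|A\|_F^2/(mk)\to1$ by the law of large numbers. With a finite fourth moment and $m/k\to\gamma$, we have $\|A\|_2^2/k\to(1+\sqrt\gamma)^2$ in probability (Yin et al., 1988). Then $r(A)/\sigma_1^2\to\gamma/(1+\sqrt\gamma)^2$ in probability. This variable lies in $[0,1]$, so its expectation converges too. ∎

## B Proofs for Section 3

Let $\Phi$ be the sum of a convex function with $\varrho$-Lipschitz gradient and a finite convex penalty. Let $y^+$ be the proximal gradient step from $y$ with step size $1/\varrho$. For every $z$ (Beck and Teboulle, 2009, Lemma 2.3),
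$$
\Phi(y^+)+\frac\varrho2\|y^+-z\|_2^2\le\Phi(z)+\frac\varrho2\|y-z\|_2^2. \tag{10}
$$
Taking $z=y$ shows that PGD does not increase $\Phi$.

### B.1 Proof for Proposition 3.1

ISTA is the recursion $z^{(t)}=(z^{(t-1)})^+$ for $S$. For FISTA, set $\eta_0=0$ and $\eta_t=(1+\sqrt{1+4\eta_{t-1}^2})/2$. Then $\eta_1=1$, $\eta_t^2-\eta_t=\eta_{t-1}^2$ and $t/2\le\eta_t\le t$. Starting from $v^{(0)}=z^{(0)}=0$, FISTA can be written
$$
z^{(t)}=\big((1-\eta_t^{-1})z^{(t-1)}+\eta_t^{-1}v^{(t-1)}\big)^+,\qquad v^{(t)}=z^{(t-1)}+\eta_t(z^{(t)}-z^{(t-1)}).
$$
We need the usual convergence estimates with an arbitrary reference point.

**Lemma B.1.** *Let $\omega_t=t$ for ISTA and $\omega_t=\eta_t^2$ for FISTA. For all $z\in\mathbb R^k$ and $t\ge1$,*
$$
S(z^{(t)})\le S(z)+\frac{\widetilde\rho\,\|z\|_2^2}{2\omega_t},\qquad\|z^{(t)}-z\|_2^2\le\|z\|_2^2+\frac{2\omega_tS(z)}{\widetilde\rho}.
$$

*Proof.* For ISTA, summing (10) and using monotonicity gives
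$$
t\big(S(z^{(t)})-S(z)\big)+\frac{\widetilde\rho}2\|z^{(t)}-z\|_2^2\le\frac{\widetilde\rho}2\|z\|_2^2 .
$$
Both claims follow, since $S\ge0$.

For FISTA, apply (10) with the reference point $(1-\eta_t^{-1})z^{(t-1)}+\eta_t^{-1}z$, use the convexity of $S$ and multiply by $\eta_t^2$. This shows that
$$
\eta_t^2\big(S(z^{(t)})-S(z)\big)+\frac{\widetilde\rho}2\|v^{(t)}-z\|_2^2
$$
is nonincreasing in $t$, hence at most $\frac{\widetilde\rho}2\|z\|_2^2$. This gives the first claim. As $\eta_t$ increases, it also gives the second bound with any of $v^{(1)},\dots,v^{(t)}$ in place of $z^{(t)}$. Finally, $z^{(t)}=(1-\eta_t^{-1})z^{(t-1)}+\eta_t^{-1}v^{(t)}$ is a convex combination of these points. ∎

*Proof of Proposition 3.1.* Note that $V\ge1$ by (2). Let $w=\lceil64V^2\rceil\le65V^2\le k$. For each $j$, choose an interval $I_j\subset\{1,\dots,k\}$ of length $w$ that contains $j$, and set
$$
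z=\sum_jz_j^\circ\,\frac{\mathbf 1_{I_j}}w .
$$
Then $\|z\|_1\le V$ and $\|z\|_2\le V/\sqrt w\le1/8$.

The vector $L(\mathbf 1_{I_j}/w-e_j)$ is supported in $I_j$ and has entries in $[-1,1]$. Hence $\|L(z-z^\circ)\|_2\le V\sqrt w$, and
$$
S(z)\le\frac\rho2(1+V\sqrt w)^2+\rho V\le43\rho V^4 .
$$

Suppose that $\|u^{(t)}-u^\circ\|_2\le1/4$. Then $\|z^{(t)}-z^\circ\|_2\le1/2$, so $\|z^{(t)}\|_2\ge1/2$. In particular $t\ge1$ and $\|z^{(t)}-z\|_2\ge3/8$. Lemma B.1 gives
$$
\frac9{64}\le\frac1{64}+\frac{86\,V^4\omega_t}{r(A)},
$$
so $\omega_t\ge r(A)/(688V^4)$. We conclude with $\omega_t=t$ for ISTA and $\omega_t\le t^2$ for FISTA. ∎

### B.2 Proof for Proposition 3.2

In this subsection, constants may depend on $\gamma$, $V$ and $\varepsilon$, and $k$ is large.

**Lemma B.2.** *There is $K=K(\gamma)$ such that, with probability at least $1-Ce^{-cm}$, we have $m/4\le\rho\le Km$, $\ \widetilde\rho\ge\sigma_1^2m/4$, and*
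$$
\|v\|_2\le\frac2{\sqrt m}\|Av\|_2+\frac K{\sqrt k}\|Dv\|_1\qquad\text{for all }v\in\mathbb R^k .
$$

*Proof.* Choose $0<\delta\le\min(1,\gamma/16)$ with $\delta\log(e/\delta)\le\gamma/64$, and let $s=\lfloor\delta k\rfloor\le m/16$. The vectors with at most $s$ constant pieces lie in a union of
$$
\binom{k-1}{s-1}\le(ek/s)^s\le e^{m/64}
$$
subspaces of dimension $s$. Add to this family the line spanned by the first column of $W$.

By (G1) with $t=\sqrt m/4$ and a union bound, $\|Av\|_2\ge\frac{\sqrt m}2\|v\|_2$ on all these subspaces, with probability at least $1-2e^{-m/64}$. Also, $\sqrt\rho\le2\sqrt m+\sqrt k$ with probability at least $1-2e^{-m/2}$. This gives the bounds on $\rho$ and $\widetilde\rho$.

Given $v$, scan its coordinates from left to right. Start a new piece whenever the current value differs from the first value of the current piece by more than $\|Dv\|_1/s$. This creates at most $s$ pieces. Let $v'$ take, on each piece, the first value of $v$ on that piece. Then $\|v-v'\|_2\le\sqrt k\|Dv\|_1/s$, and
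$$
\|v\|_2\le\frac2{\sqrt m}\|Av'\|_2+\|v-v'\|_2\le\frac2{\sqrt m}\|Av\|_2+\big(1+2\sqrt{\rho/m}\big)\|v-v'\|_2 .
$$
We conclude with $s\ge\delta k/2$. ∎

*Proof of Proposition 3.2.* We work on the event of Lemma B.2, which does not depend on $u^\circ$ or $\xi$. Let $p=\varepsilon m(V+1)$, so that $P(u^\circ)\le p$.

For any $u$, set $Q=\max(P(u),p)$. Then $\|A(u-u^\circ)\|_2\le2\sqrt{2Q}$ and $\|D(u-u^\circ)\|_1\le2Q/\lambda$. Therefore
$$
\|u-u^\circ\|_2\le4\sqrt{\frac{2Q}m}+\frac{2KQ}{\varepsilon m\sqrt k}. \tag{11}
$$
In particular, for large $k$,
$$
P(u)\le2p\quad\Longrightarrow\quad\|u-u^\circ\|_2\le8\sqrt{\varepsilon(V+1)}+\frac{4K(V+1)}{\sqrt k}\le\frac14. \tag{12}
$$

**Analysis formulation.** Let $P_t=P(u^{(t)})$. Since $\|u^\circ\|_2\le V\sqrt k$, we have $P_t\le P_0\le\rho kV^2+\varepsilon m\le Cmk$. While $P_t>2p$, inequality (11) therefore gives
$$
\rho\|u^{(t)}-u^\circ\|_2^2\le C_1P_t
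$$
for a constant $C_1\ge1$. Apply (10) with the reference point $u^{(t)}+\beta(u^\circ-u^{(t)})$, where $\beta=1/(2C_1)$. By convexity and $P(u^\circ)\le P_t/2$,
$$
P_{t+1}\le\Big(1-\frac\beta2+\frac{C_1\beta^2}2\Big)P_t=\Big(1-\frac1{8C_1}\Big)P_t .
$$
As $P_0/p\le Ck$, we reach $P_t\le2p$ within $C\log k$ iterations. By (12), $T_{\rm ana}\le C\log k$.

**Synthesis formulation, upper bounds.** Lemma B.1 with $z=z^\circ$ gives $P(u^{(t)})\le p+\widetilde\rho V^2/(2\omega_t)$. Since $\widetilde\rho\le\sigma_1^2\rho\le Ck^2m$, this is at most $2p$ once $\omega_t\ge Ck^2$. By (12), $T_{\rm ISTA}\le Ck^2$ and $T_{\rm FISTA}\le Ck$.

**Synthesis formulation, lower bounds.** Both $\lambda$ and $\|\xi\|_2^2$ are at most $\varepsilon m\le m/4\le\rho$. Moreover $r(A)\ge\sigma_1^2/(4K)\ge ck^2$. Proposition 3.1 gives $T_{\rm ISTA}\ge ck^2$ and $T_{\rm FISTA}\ge ck$. ∎
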